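# Minimax Local Regret with Limited Function Value Feedback in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local regret of online nonconvex optimization over $T$ rounds with window size $w$, when each round reveals only a few values of the window-smoothed objective. The known guarantees are $\mathcal O(dT/w)$ with one value per round (Window-SVO) and $\mathcal O(dT/(wK)+T/w^2)$ with $2K$ values (Window-MVO). We show that both are polynomially suboptimal in low dimension, and we determine the optimal rates for $d\le2$. With one value, the minimax regret is $\Theta(T/w^{6/5})$, with no logarithmic gap, whereas every deterministic algorithm suffers $\Omega(T/w)$. With $2K$ values, it is $\widetilde\Theta(T/w^2)$ on the line and $\widetilde\Theta(T/(wK)^{4/3}+T/w^2)$ in the plane. A second value per round therefore changes the exponent. Lastly, a reduction from offline optimization shows that one value per round beats $T/w$ by a polynomial factor in every dimension $d\le5$.

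**Keywords:** Online nonconvex optimization; local regret; function value oracle; minimax rate; gradient flow trapping.

## 1. Introduction

In online nonconvex optimization, a player follows a changing sequence of losses whose global minima are out of reach. Hazan et al. (2017) proposed to score each decision by the squared gradient norm of the average of the last $w$ losses. With unrestricted oracle access, this *local regret* is of order $T/w^2$.

Guan et al. (2023) imposed a hard limit on the number of oracle calls per round. Their SkipOGD attains $\mathcal O(dT/w)$ from one function value, and their LoopOGD attains the same order from two. They regard this rate as near-optimal because it agrees with their lower bound for linear-span gradient methods. This suggests that $T/w$ is the price of a constant budget, and that one value is as good as two.

However, that lower bound concerns methods that query the point they play. In the function value models, the query may be placed elsewhere, as it is in both SkipOGD and LoopOGD. We therefore ask: *in a fixed dimension, what is the best regret attainable from one value per round, and what does a second value add?* Our answers are as follows.

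(a) **One value per round.** For $d\le2$, the minimax regret is $\Theta(T/w^{6/5})$. Our algorithm plays a fixed point for many rounds while its queries search for the next one. Both randomization and uncharged queries are necessary: without either, the regret is $\Omega(T/w)$ already on the line.

(b) **Several values per round.** Two values attain $\widetilde{\mathcal O}(T/w^2)$ on the line. In the plane, the minimax regret with $2K$ values is $\widetilde\Theta(T/(wK)^{4/3}+T/w^2)$. Up to logarithms, $\sqrt w$ values per round are thus necessary and sufficient to match unrestricted access, whereas LoopOGD uses order $w$.

(c) **Dimensions three to five.** Any randomized offline algorithm with a smaller query exponent than gradient descent yields a one-value online algorithm with regret $\mathcal O(T/w^{1+\delta})$ for some $\delta>0$. By a recent theorem of Ou et al. (2026), this applies to all $d\le5$.

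## 2. Related Works

**Local regret:** The rate $T/w^2$ of Hazan et al. (2017) extends to composite objectives (Hallak et al., 2021; Ji et al., 2026), using inner loops without a per-round budget. Guan et al. (2024) treat single-oracle feedback for unsmoothed losses. Robert and Bianchin (2026a,b) analyze direct search under drift and recover the usual $d/\varepsilon^2$ scaling. To our knowledge, the bounds of Guan et al. (2023) are the best available for Window-SVO and Window-MVO, even for $d=1$.

**Stationary points in low dimension:** Offline, an $\varepsilon$-stationary point costs $\Theta(\log(1/\varepsilon))$ queries on the line (Chewi et al., 2023) and $\Theta(1/\varepsilon)$ deterministic queries in the plane (Hollender and Zampetakis, 2023). The randomized exponent first equals two in dimension six (Ou et al., 2026; see Zhou et al., 2026, for $d\ge7$). These results assume exact access to one fixed function.

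Our planar search adapts gradient flow trapping (Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023; Zhou et al., 2025). Our planar lower bound uses the hidden channel of Vavasis (1993). As in Bubeck and Mikulincer (2020), the channel follows an unpredictable path (Benjamini et al., 1998; Häggström and Mossel, 1998). We analyze it by resampling a suffix, as in Aaronson (2006) and Ou et al. (2026). The new element is a drift that activates many such instances, one at a time, within a single window.

**Estimation and other tools:** Random perturbations are a classical way to cancel noise that is not centered (see Akhavan et al., 2020), and balancing noise against drift is familiar from Besbes et al. (2015). We also use the van Trees argument (Gill and Levit, 1995), step-size counting from direct search (Vicente, 2013), and the extension formula of Azagra et al. (2018). The estimator in Section 6 is close in purpose to the replicable estimators of Impagliazzo et al. (2022).

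## 3. Problem Formulation

For $f:\mathbb R^d\to\mathbb R$, let $\|f\|_*=\max\{\sup|f|,\ \sup\|\nabla f\|,\ \mathrm{Lip}(\nabla f)\}$.

**Assumption 1** *The losses $f_1,f_2,\dots$ are fixed before play and satisfy $\|f_t\|_*\le1$.*

These are the regularity conditions of Guan et al. (2023) with unit constants. Other positive constants change our bounds only by constant factors.

**Definition 1** *With $f_i=0$ for $i\le0$, the window-smoothed objective and the local regret are*
$$F_t=\frac1w\sum_{i=t-w+1}^tf_i,\qquad \mathfrak R_w(T)=\sum_{t=1}^T\|\nabla F_t(x_t)\|^2.$$

It follows that
$$F_0=0,\qquad \|F_t\|_*\le1,\qquad \|F_t-F_s\|_*\le 2|t-s|/w.\tag{1}$$

In round $t$, the player submits $x_t$ and then observes $F_t$ at $q$ points of its choice, selected one after another. We consider two settings.

- **Window-SVO:** $q=1$.
- **Window-MVO:** $q=2K$ with $K\ge1$.

Let $\mathcal V_{d,q}$ be the infimum, over randomized players, of the worst-case value of $\mathbb E[\mathfrak R_w(T)]$. Throughout, $d$ is fixed and $T\ge w\ge w_0$ for a sufficiently large constant $w_0$. The letters $c,C$ denote positive constants independent of $T,w,K$. Tildes hide powers of $\log w$.

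## 4. Online Nonconvex Optimization with Window-SVO Feedback

We first give a lower bound for all algorithms, and then an algorithm that attains it for $d\le2$.

### 4.1. A Lower Bound

**Theorem 1** *For every $d\ge1$, $\ \mathcal V_{d,1}\ge cT/w^{6/5}$.*

**Discussion.** Adding a random constant of size $1/w$ to $F_t$ changes no gradient, but it acts as noise for a player who sees one value. Locating a stationary point to accuracy $\varepsilon$ requires resolving value differences of size $\varepsilon^2$, which takes $(w\varepsilon^2)^{-2}$ rounds. The drift moves that point into unexplored terrain within $\varepsilon w$ rounds. The two times agree at $\varepsilon=w^{-3/5}$.

### 4.2. An Algorithm with Matching Regret

A *comparison* of $y$ with $x$ is the observed value at $y$ minus the observed value at $x$. If $q=1$, we query the two points in consecutive rounds, in an order chosen by a fair coin. If $q\ge2$, we query both in one round.

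**Lemma 1** *A comparison made during rounds $\tau+1,\dots,\tau+n$ equals $F_\tau(y)-F_\tau(x)+b+\xi$. Here $b$ is determined by the points and rounds used, and $|b|\le 2n\|y-x\|/w$. The term $\xi$ has conditional mean zero and $|\xi|\le2/w$. If $q\ge2$, then $\xi=0$.*

We group the rounds into epochs. Each epoch runs a search of the following kind.

**Definition 2** *Let $m/w\le\alpha_0\le1$. An $(m,\alpha_0)$-step is a procedure that starts after any round $\tau$, receives a point $a$ and an integer $k\ge0$, and within $m$ rounds returns a point $y$ labeled "descent" or "candidate". It must satisfy:*

*(i) every descent has $F_\tau(y)\le F_\tau(a)-4^km/w$;*

*(ii) conditionally on the past, $\mathbb E[\|\nabla F_\tau(y)\|^4\mathbf 1_{\rm candidate}]\le C(2^k\alpha_0)^4$.*

Algorithm 1 keeps two points. The anchor $a$ records progress in function value, and $z$ is played.

---
**Algorithm 1** LongStep

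**Input:** an $(m,\alpha_0)$-step. Set $a=z=0$ and $k=0$.

**For** each epoch of $m$ rounds:

1. Play $z$ in every round, and use the queries to run the step on $(a,k)$.
2. If it returns a descent $y$, set $a\leftarrow y$ and $k\leftarrow k+1$.
3. If it returns a candidate $y$, set $z\leftarrow y$ and $k\leftarrow\max\{k-1,0\}$.

---

**Lemma 2** *Algorithm 1 satisfies $\mathbb E[\mathfrak R_w(T)]\le CT\alpha_0^2$.*

We now build a step for $d\le2$. Let $\alpha_0=2^{-J}$ for an integer $J\ge1$, and let $\alpha=2^k\alpha_0$. For $0\le j\le J$, set
$$r_j=2^{J-j}\alpha,\qquad \gamma_j=\max\{2^{-j/3},\,2^{-(J-j)/3},\,1/J\},\qquad \mu_j=\gamma_j\alpha r_j.$$
An $h$-net of a union of segments contains their endpoints and has gaps at most $h$ along each segment. We use nets of minimal size. For $d=1$, the boundaries and grid lines below are finite sets of points.

---
**Algorithm 2** Trapping a drifting function

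**Input:** $a$ and $k$.

1. Let $B_0=a+[-r_0,r_0]^d$. Query $a$ and a $\sqrt{\mu_0}$-net of $\partial B_0$. If some observed value is at least $2\mu_0$ below that at $a$, return its point as a descent.
2. Set $p_0=a$ and $P_0(y)=4\mu_0\|y-a\|^2/r_0^2$.
3. **For** stages $j=0,\dots,J-1$:
   - Let $S_j$ be the set of points of $B_j$ with some coordinate in $(r_j/4)\mathbb Z$. Let $\mathcal N_j$ consist of $p_j$ and a $(\sqrt{\mu_j}/12)$-net of $S_j$.
   - For each $y\in\mathcal N_j$, average $\nu_j$ comparisons of $y$ with $p_j$, and add $P_j(y)-P_j(p_j)$. Let $p_{j+1}$ minimize the result.
   - Choose a box $Q_j\ni p_{j+1}$ whose sides lie on the grid lines, each at distance between $r_j/4$ and $r_j/2$ from $p_{j+1}$.
   - Set $B_{j+1}=B_j\cap Q_j$ and $P_{j+1}(y)=P_j(y)+16\mu_j\|y-p_{j+1}\|^2/r_j^2$.
4. Return $p_J$ as a candidate.

---

We take $\nu_j=1$ if $q\ge2$. If $q=1$, we take
$$\nu_j=\left\lceil 12800\,(w\mu_j)^{-2}\ln\!\big(2^{5(J-j)+1}|\mathcal N_j|\big)\right\rceil.$$
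The first stages are slow because their nets are large. The last stages are slow because they need precise comparisons. The weights $\gamma_j$ allow more error at both ends while having a bounded sum, which avoids a logarithmic loss.

**Lemma 3** *Suppose that line 1 takes at most $\alpha_0w/240$ rounds and that stage $j$ takes at most $\gamma_j\alpha_0w/240$ rounds. Then Algorithm 2 is a $(\lfloor\alpha_0w\rfloor,\alpha_0)$-step.*

**Theorem 2** *Let $d\le2$ and $q=1$. For a suitable $\alpha_0=\Theta(w^{-3/5})$, Algorithms 1 and 2 give $\mathbb E[\mathfrak R_w(T)]\le CT/w^{6/5}$. Hence*
$$\mathcal V_{1,1}=\Theta(T/w^{6/5}),\qquad\mathcal V_{2,1}=\Theta(T/w^{6/5}).$$

The next result identifies two features on which any improvement over $T/w$ depends.

**Proposition 1** *In every dimension, the worst-case expected regret is $\Omega(T/w)$ in each of the following cases:*

*(i) $q=1$ and the player is deterministic;*

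*(ii) the regret also includes $\|\nabla F_t(u)\|^2$ for every point $u$ queried in round $t$.*

## 5. Online Nonconvex Optimization with Window-MVO Feedback

A second value removes the noise $\xi$ from comparisons. What remains is the cost of searching.

**Theorem 3** *For all $d,q\ge1$, $\ \mathcal V_{d,q}\ge cT/w^2$. For $d\ge2$, moreover,*
$$\mathcal V_{d,q}\ge \frac{cT}{\big(qw\log^2(qw)\big)^{4/3}}.$$
*Both bounds hold even if each query also returns the gradient.*

**Discussion.** Presenting one hard offline instance per window would give only about $T/(qw)^2$ in the plane. A fresh instance cannot be written much faster, because the Hessian changes by $\mathcal O(1/w)$ per round. We instead write $1/\varepsilon$ instances side by side, each costing about $\varepsilon^{-1/2}$ queries. A tilt of slope $\Theta(\varepsilon)$ removes the stationary points of all but one of them. Moving the tilt to activate the next instance takes only $\varepsilon w$ rounds.

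**Theorem 4** *With $q=2K$ and a suitable $\alpha_0$, Algorithms 1 and 2 are deterministic and satisfy*
$$\mathfrak R_w(T)\le \frac{CT\log^2w}{w^2}\quad(d=1),\qquad \mathfrak R_w(T)\le \frac{CT}{(wK)^{4/3}}+\frac{CT\log^2w}{w^2}\quad(d=2).$$

**Corollary 1** *We have $\mathcal V_{1,2K}=\widetilde\Theta(T/w^2)$ and $\mathcal V_{2,2K}=\widetilde\Theta(T/(wK)^{4/3}+T/w^2)$.*

Thus a second value raises the exponent of $w$ from $6/5$ to $2$ on the line, and from $6/5$ to $4/3$ in the plane.

## 6. Window-SVO Feedback beyond the Plane

Call $p$ an *offline exponent* for $\mathbb R^d$ if the following holds for all small $\varepsilon$. There is a randomized algorithm that, for every $f$ with $\mathrm{Lip}(\nabla f)\le1$ and every starting point with optimality gap at most one, finds $x$ with $\|\nabla f(x)\|\le\varepsilon$ with probability at least $2/3$. It uses $\mathcal O(\varepsilon^{-p})$ exact value-and-gradient queries in expectation.

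**Theorem 5** *If $p\in(0,2)$ is an offline exponent for $\mathbb R^d$, then $\mathcal V_{d,1}=\mathcal O(T/w^{1+\delta})$ for every fixed $0<\delta<(2-p)/24$.*

The difficulty is that a randomized offline algorithm is guaranteed to work only on a function independent of its coins. Our answers depend on when a query is made, and hence on those coins. We resolve this by estimating multiscale spline coefficients in such a way that the *distribution* of each estimate is almost independent of its timing.

By Ou et al. (2026, Theorem 4), every $p$ greater than $(\sqrt{13}-1)/2$, $1.60448$ and $1.89292$ is an offline exponent for $d=3,4,5$, respectively. Together with Theorem 2, this gives the following.

**Corollary 2** *For every $d\le5$, $\ \mathcal V_{d,1}=\mathcal O(T/w^{1+1/240})$.*

## 7. Conclusion

We determined the minimax local regret with function value feedback for $d\le2$, up to constants for one value and up to logarithms for several. We also showed that one value beats $T/w$ for all $d\le5$. The exact exponents for $d\ge3$ remain open. Our reduction stops at $d=6$, where the offline exponent is two. The offline lower bound there does not require bounded functions, so we do not claim a matching $T/w$ lower bound under Assumption 1.

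## Appendix A. Proofs of Section 4

All our lower bounds use the following lemma. They extend to higher dimensions by ignoring the extra coordinates.

**Lemma 4** *Let $G_0=0,G_1,\dots,G_w$ be random functions with $\|G_t-G_{t-1}\|_*\le C_0/w$. Suppose that every deterministic player who makes $q$ queries to $G_t$ in round $t$ has $\mathbb E\sum_{t\le w}\|\nabla G_t(x_t)\|^2\ge\lambda w$. Then $\mathcal V_{d,q}\ge\lambda T/(3C_0^2)$.*

**Proof** Split time into blocks of $2w$ rounds, each with an independent copy of $G$. In the first half of a block, use the losses $w(G_t-G_{t-1})/C_0$. In the second half, use zero. Then $F_t=G_t/C_0$ throughout each first half, and at least $T/(3w)$ first halves are complete. Apply the hypothesis to each, conditionally on the player's coins and the earlier blocks. ∎

We write $\omega_t=\min\{1,2t/w\}$.

### A.1. Proof of Theorem 1

**Construction.** Let $n=\lceil w^{3/5}\rceil$ and $\varepsilon=\pi/n$. Fix a smooth $\phi$ supported in $(-1/2,1/2)$ with $|\phi'|\le1/32$ and $\phi(u)=\kappa u$ on $[-1/4,1/4]$, where $\kappa>0$.

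Draw $\theta_1,\dots,\theta_n,\xi_1,\dots,\xi_w$ independently from the density $\varrho(u)=\cos^2(\pi u/2)\mathbf 1_{|u|\le1}$. Extend $\theta_j$ to $j\in\mathbb Z$ with period $n$. With $c_t=2\pi t/w$, set
$$\Phi(x)=\varepsilon^2\sum_{j\in\mathbb Z}\theta_j\,\phi(x/\varepsilon-j),\qquad G_t(x)=\omega_t\big(\cos(x-c_t)+\Phi(x)\big)+\xi_t/w.$$
Since $\|\Phi\|_*\le C$, the increments are as Lemma 4 requires.

**A small gradient gives an estimate.** Let $I_j$ be the set of rounds $t\in[w/2,w]$ for which $c_t$ lies within $\varepsilon/8$ of $j\varepsilon+\pi\mathbb Z$. The sets $I_1,\dots,I_n$ are disjoint, and each has size at least $cw/n$. For $t\in I_j$, let $\hat\theta_t$ be the projection of $\sin(x_t-c_t)/(\kappa\varepsilon)$ onto $[-1,1]$. We claim that
$$|G_t'(x_t)|\ge\tfrac12\kappa\varepsilon\,|\hat\theta_t-\theta_j|.\tag{2}$$
If $|\sin(x_t-c_t)|\le\varepsilon/16$, then $x_t$ lies within $\varepsilon/4$ of $j\varepsilon+\pi\mathbb Z$. Hence $G_t'(x_t)=\kappa\varepsilon\theta_j-\sin(x_t-c_t)$, which gives (2). Otherwise $|G_t'(x_t)|\ge\varepsilon/32\ge\kappa\varepsilon$, which also gives (2).

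**Estimation error.** For a deterministic player, $\theta$ and the answers $y_t$, multiplied by $w$, have joint density
$$\prod_{j=1}^n\varrho(\theta_j)\prod_{t=1}^w\varrho\Big(y_t-b_t-\sum_{j=1}^na_{tj}\theta_j\Big).$$
Here $b_t$ and $a_{tj}$ depend only on earlier answers. A query meets at most one bump, so $\sum_ja_{tj}^2\le w^2\varepsilon^4$.

The function $\ell=\varrho'/\varrho$ has mean zero and variance $\pi^2$ under $\varrho$. The logarithmic derivative of the joint density in $\theta_j$ is $S_j=\ell(\theta_j)-\sum_ta_{tj}\ell(\xi_t)$, a sum of martingale differences. Therefore
$$\sum_j\mathbb E S_j^2\le\pi^2(n+w^3\varepsilon^4)\le Cn.$$
The density is $C^1$ in $\theta_j$ and vanishes at $\theta_j=\pm1$. Integration by parts gives $\mathbb E[(\hat\theta_t-\theta_j)S_j]=1$, so $\mathbb E(\hat\theta_t-\theta_j)^2\ge1/\mathbb ES_j^2$. By (2) and Cauchy–Schwarz,
$$\mathbb E\sum_t|G_t'(x_t)|^2\ge \frac{c\varepsilon^2w}{n}\sum_j\frac1{\mathbb ES_j^2}\ge c\varepsilon^2w.$$
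Lemma 4 completes the proof. ∎

### A.2. Proof of Lemma 1

For $q=1$, let the rounds be $t$ and $t+1$. Put $\bar F=(F_t+F_{t+1})/2$ and $D=(F_{t+1}-F_t)/2$. The comparison equals
$$\bar F(y)-\bar F(x)\pm\big(D(x)+D(y)\big),$$
with a fair sign. By (1), $|D|\le1/w$ and $\bar F-F_\tau$ is $(2n/w)$-Lipschitz. For $q\ge2$, use the same Lipschitz bound for $F_t-F_\tau$. ∎

### A.3. Proof of Lemma 2

Let $E=\lceil T/m\rceil$, padding the last epoch with zero losses. Let $(a_e,z_e,k_e)$ be the state after round $em$. Sums below run over $0\le e<E$. By (1) and Definition 2(i),
$$F_{(e+1)m}(a_{e+1})\le F_{em}(a_e)+\frac mw\big(2-4^{k_e}\mathbf 1_{\rm descent}\big).$$
Telescoping gives $\sum_{\rm descents}4^{k_e}\le2E+w/m\le3E$. Each candidate epoch with $k_e\ge1$ can be matched to a distinct earlier descent epoch with index $k_e-1$. Hence
$$\sum_e4^{k_e}\le3E+12E+E=16E.\tag{3}$$

Put $g_e=\|\nabla F_{em}(z_e)\|/\alpha_0$ and $Y_e=g_e^4/4^{k_e}$, so that $Y_0=0$. After a descent, $g_{e+1}\le g_e+2$ and $k$ increases by one. Since $(g+2)^4\le2g^4+C$, this gives $Y_{e+1}\le Y_e/2+C$. By (1) and Definition 2(ii), the candidate case contributes at most $C4^{k_e}$ to the conditional expectation of $Y_{e+1}$. Thus
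$$\mathbb EY_{e+1}\le\tfrac12\mathbb EY_e+C\,\mathbb E4^{k_e},$$
and (3) yields $\sum_e\mathbb EY_e\le CE$. Finally, $g_e^2\le Y_e+4^{k_e}$, so
$$\mathbb E[\mathfrak R_w(T)]\le m\alpha_0^2\sum_e\mathbb E(g_e+2)^2\le CmE\alpha_0^2\le CT\alpha_0^2.\qquad∎$$

### A.4. Proof of Lemma 3

We have $\sum_j\gamma_j\le12$ and $\mu_{j+1}\le2^{-2/3}\mu_j$. In particular, the procedure ends within $\alpha_0w$ rounds.

Let $\tau_j$ be the last round before stage $j$, and let $\tau_J$ be the last round of the procedure. Put $H_j=F_{\tau_j}+P_j$. Summing over the penalties gives
$$\mathrm{Lip}(\nabla H_j)\le9+32\sum_{i<J}\frac{\alpha}{r_i}\le41,\qquad \sup_{B_j}\|\nabla P_j\|\le12\alpha+32\alpha\sum_i\gamma_i\le C\alpha.\tag{4}$$
Also $p_j\in B_j$ and $\operatorname{diam}B_j\le3r_j$. We track the invariant
$$\min_{\partial B_j}H_j\ge H_j(p_j)+\mu_j.\tag{5}$$
We use the standard fact that, on a segment, a function with $L$-Lipschitz gradient falls at most $Lh^2/8$ below its minimum over an $h$-net.

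**Initial test.** Values observed in line 1 differ from those of both $F_\tau$ and $F_{\tau_0}$ by at most $\alpha_0/120\le\mu_0/120$. A returned descent therefore lowers $F_\tau$ by at least $\mu_0=4^k\alpha_0$. This proves Definition 2(i). If no descent is returned, then $F_{\tau_0}\ge F_{\tau_0}(a)-3\mu_0$ on $\partial B_0$. Since $P_0\ge4\mu_0$ there, (5) holds for $j=0$.

**One stage.** By Lemma 1 and the assumed duration, each comparison in stage $j$ has bias at most $\mu_j/40$ relative to $F_{\tau_j}$. Call the stage *good* if every averaged noise term has absolute value at most $\mu_j/40$. By Hoeffding's inequality, it is good with conditional probability at least $1-2^{-5(J-j)}$.

Suppose that (5) holds and the stage is good. Then $H_j(p_{j+1})\le\min_{\mathcal N_j}H_j+\mu_j/10$. Consequently,
$$H_j-H_j(p_{j+1})\ge0.9\,\mu_j\ \text{ on }\partial B_j,\qquad H_j-H_j(p_{j+1})\ge-0.15\,\mu_j\ \text{ on }S_j.$$
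Replacing $F_{\tau_j}$ by $F_{\tau_{j+1}}$ changes these differences by at most $\mu_j/40$. The new penalty is nonnegative, vanishes at $p_{j+1}$, and is at least $\mu_j$ on $\partial Q_j$. Since $\partial B_{j+1}\subset\partial B_j\cup(\partial Q_j\cap S_j)$, the new margin is at least $0.825\,\mu_j\ge\mu_{j+1}$. So (5) holds for $j+1$.

**Output.** Let $j$ be the first stage that is not good, or $j=J$ if all are good. Then (5) holds at $j$, so $H_j$ has a stationary point inside $B_j$. Since $p_J\in B_j$, (1) and (4) give $\|\nabla F_\tau(p_J)\|\le C\alpha+3r_j\le Cr_j$. Therefore
$$\mathbb E\big[\|\nabla F_\tau(p_J)\|^4\mathbf 1_{\rm candidate}\big]\le C\sum_{j=0}^Jr_j^4\,2^{-5(J-j)}\le C\alpha^4.\qquad∎$$

### A.5. Proof of Theorem 2

Put $s=2^{J-j}$, so that $\mu_j=\gamma_js\alpha^2$. Since $\gamma_j^3\ge s\alpha_0$,
$$|\mathcal N_j|\le C(s/\gamma_j)^{1/2}\le C\gamma_j\alpha_0^{-1/2}.\tag{6}$$
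Since $\gamma_j\ge s^{-1/3}$, the logarithm in $\nu_j$ is $\mathcal O(\log 2s)$, and
$$s^{-3/2}\gamma_j^{-5/2}\log 2s\le\gamma_js^{-1/3}\log2s\le C\gamma_j.$$
The duration of stage $j$ is therefore
$$2\nu_j|\mathcal N_j|\le C\Big(\frac s{\gamma_j}\Big)^{1/2}\Big(1+\frac{\log2s}{(w\gamma_js\alpha_0^2)^2}\Big)\le C\gamma_j\big(\alpha_0^{-1/2}+w^{-2}\alpha_0^{-4}\big).$$
Line 1 takes at most $C\alpha_0^{-1/2}$ rounds. So Lemma 3 applies when $\alpha_0$ is a power of two in $[C'w^{-3/5},2C'w^{-3/5}]$, for a large constant $C'$. Lemma 2 gives the upper bound, and Theorem 1 matches it. ∎

### A.6. Proof of Proposition 1

(i) Use the construction of Appendix A.1 with $n=\lceil\pi\sqrt w\rceil$, so that $|\Phi|\le1/w$. Let $u_t$ be the player's queries when $\theta=0$ and $\xi=0$. For any $\theta$, the choice $\xi_t=-w\omega_t\Phi(u_t)\in[-1,1]$ reproduces the same answers. The decisions then do not depend on $\theta$. Averaging the square of (2) over $\theta$ shows that some $\theta$ forces regret at least $cw\varepsilon^2\ge c$. Make this choice successively in each block of Lemma 4.

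(ii) For $i=0,1,2$, let $\chi_i$ be a smooth 1-periodic function of mean one, supported in $(i/3,(i+1)/3)+\mathbb Z$. Draw $I$ uniformly from $\{1,2\}$, and put $v_t=\max\{0,2t/w-1\}$. Define periodic functions by
$$G_t(0)=0,\qquad G_t'=\omega_t\big(-1+(1-v_t)\chi_0+v_t\chi_I\big).$$
Answers do not depend on $I$ when $t\le w/2$, or when the query lies in $X=[0,1/3]+\mathbb Z$. So the first point outside $X$ that is played or queried after round $w/2$ does not depend on $I$. It has $G_t'=-1$ with probability at least $1/2$. If there is no such point, then $G_w'(x_w)=-1$. The block argument of Lemma 4 now gives $\Omega(T/w)$. ∎

## Appendix B. Proofs of Section 5

### B.1. Proof of Theorem 3

For the first bound, take $G_t(x)=\omega_t\cos(x-\zeta_t/w)$ with independent fair signs $\zeta_t$. The decision $x_t$ is independent of $\zeta_t$, so $\mathbb E\sin^2(x_t-\zeta_t/w)\ge\sin^2(1/w)$. Apply Lemma 4.

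For the second bound, let $n=2^J$ be the least power of two above $C'(qw\log^2(qw))^{1/3}$, where $C'$ is a large constant. We prove $\mathcal V_{2,q}\ge cT/n^4$. We may assume $4n^2\le w$, since otherwise the first bound suffices.

**Random paths.** Fix a smooth $\rho$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\rho'\le2$. With independent $U_{l,i}$ uniform on $[-1,1]$, put
$$g(u)=\frac1{4J}\sum_{l=1}^J\sum_{i=0}^{2^l-1}U_{l,i}\,2^{-l}\rho(2^lu-i).$$
Then $|g|\le1/4$, $|g'|\le1/2$ and $|g''|\le Cn$. Moreover, $g=0$ for $u\le0$, and $g$ is constant for $u\ge1$. Let $g_1,\dots,g_M$ be independent copies, where $M=n^2$.

**The landscape.** Fix a smooth even $\psi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $\psi'<0$ on $(1,2)$. Take a smooth $h$ such that

- $h(y+1)=-h(y)$ and $|h''|\le Cn$;
- $0\le h'\le1$ on $[0,1]$, and $h'=1$ on $[1/n,1-1/n]$.

Put $A_i(u)=-\psi(u)(5(-1)^i+4u)$ and $P=4(M+1)$. For $0\le x\le P$, define
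$$\Psi(x,y)=h(y)+\sum_{j=1}^M\sum_{i\in\mathbb Z}A_i(x-4j)\,\psi\big(n(y-i-g_j(x-4j))\big).$$
Extend it by $\Psi(x+P,y+1)=-\Psi(x,y)$. The extension is smooth, because $\Psi=h(y)$ near the seams. We call the strip $|x-4j|<2$ *cell $j$*.

Let $\Lambda=4+\max_i\sup|A_i'|$. Take a smooth $b$ with $b(x+P)=-b(x)$ and $|b''|\le C$, whose derivative

- increases from $-\Lambda$ to $2$ on $[-1,0]$, and equals $2$ on $[0,1]$;
- increases to $\Lambda$ on $[1,2]$, and equals $\Lambda$ on $[2,P-1]$.

Set $W_j(x,y)=b(x-4j)+\Psi(x,y)$. Then
$$\|W_j\|_*\le Cn^2,\qquad\|W_{j+1}-W_j\|_*\le C.\tag{7}$$
Since $W_j(x+P,y+1)=-W_j(x,y)$, we may reduce all queries and decisions to $0\le x<P$.

**Claim.** *If $\|\nabla W_j(x,y)\|\le1/4$, then $u=x-4j$ lies in $(1,2)$ and $\operatorname{dist}(y-g_j(u),\mathbb Z)<2/n$.*

At most one summand of $\Psi$ is active at $(x,y)$. It belongs to the cell containing $x$ and to the integer $i$ nearest to $y$. Write $A,g,\psi$ for its ingredients, with $A=g=0$ outside all cells. Differentiation gives
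$$\partial_yW_j=h'+nA\psi',\qquad \partial_xW_j+g'\,\partial_yW_j=b'(u)+A'\psi+g'h'.$$
The hypothesis therefore implies
$$|nA\psi'|\le5/4,\qquad |b'(u)+A'\psi|<1.\tag{8}$$
The second inequality forces $|b'(u)|<\Lambda$. As $|u|\le P-4$, we get $u\in(-1,2)$, so the point lies in cell $j$. There are three cases.

- If $u\in(-1,0]$, then $g=0$, and $h'$ and $A\psi'$ cannot have opposite signs. Hence $|h'|\le1/4$, so $|y-i|<1/n$ and $\psi=1$. Then $b'+A'\psi\le2-4$, contradicting (8).
- If $u\in[0,1]$, then (8) gives $|2-4\psi|<1$, so $\psi\in(1/4,3/4)$ and $|\psi'|\ge c$. Since $|A|\ge1$, this contradicts (8) for large $n$.
- If $u\in(1,2)$, then $b'\ge2$, so (8) forces $\psi\ne0$. This proves the claim.

**The schedule.** Let $m=\lfloor w/(4M)\rfloor\ge w/(8M)$. During the first $\lfloor w/2\rfloor$ rounds, move $G_t$ linearly from $0$ to $W_1/n^2$. Then alternately hold $W_j/n^2$ for $m$ rounds and move linearly to $W_{j+1}/n^2$ in $m$ rounds. Remain at $W_M/n^2$ once it is reached. By (7), all increments have norm at most $C/w$.

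**The paths stay hidden.** Fix a deterministic player and a cell $j$. Draw $s$ uniformly from $[0,1/2]$. Obtain $\tilde g_j$ from $g_j$ by resampling every $U_{l,i}$ whose interval $[i2^{-l},(i+1)2^{-l}]$ lies in $[s,1]$. Given $s$, the two resulting instances are exchangeable, and the two paths agree up to $s$. Say that $(x,y)$ *touches* a path $g$ if
$$u=x-4j\in(s,2)\quad\text{and}\quad\operatorname{dist}(y-g(u),\mathbb Z)\le2/n.$$

Consider a point determined by the original instance, and suppose $\ell=\min\{u,1\}-s\ge2/n$. Then $[s,s+\ell]$ contains one of the resampled intervals of length at least $\ell/4$. Its coefficient adds to $\tilde g_j(u)$ an independent variable that is uniform on an interval of length at least $\ell/(8J)$. Since $|\tilde g_j|\le1/4$, touching confines $\tilde g_j(u)$ to one interval of length $4/n$. Averaging over $s$, the point touches $\tilde g_j$ with probability at most
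$$2\int_0^1\min\Big\{1,\frac{32J}{n\ell}\Big\}\,d\ell\le\frac{CJ^2}{n}.\tag{9}$$

Run the player on both instances. The first query with different answers belongs to both runs, and it must touch $g_j$ or $\tilde g_j$. So if the runs differ, some query of one run touches the path of the other instance. Let $N_j$ count the queries of the original run in cell $j$. By (9) and exchangeability, the runs differ with probability at most $CJ^2\,\mathbb EN_j/n$.

Now let $t$ be a round in which $W_j/n^2$ is held. By the claim, a decision with $\|\nabla W_j(x_t)\|\le1/4$ touches $g_j$. Then either the runs differ, or the decision of the resampled run touches $g_j$. By (9) and exchangeability again,
$$\Pr\big(\|\nabla W_j(x_t)\|\le1/4\big)\le CJ^2(1+\mathbb EN_j)/n.$$
Since $\sum_jN_j\le qw$, the average of this bound over $j$ is at most $CJ^2(1/n+qw/n^3)\le1/2$. There are $Mm\ge w/8$ holding rounds, so the expected regret is at least $cw/n^4$. Lemma 4 completes the proof. ∎

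### B.2. Proof of Theorem 4

We make $K$ comparisons per round and use no randomness. Recall that $J\gamma_j\ge1$.

For $d=2$, (6) shows that stage $j$ takes $\lceil|\mathcal N_j|/K\rceil\le\gamma_j(J+C\alpha_0^{-1/2}/K)$ rounds. Line 1 obeys the same bound as stage $0$. Lemma 3 therefore applies with $\alpha_0$ a large constant multiple of $(wK)^{-2/3}+(\log w)/w$, rounded up to a power of two.

For $d=1$, line 1 and each stage take at most $C\le CJ\gamma_j$ rounds. So a large constant multiple of $(\log w)/w$ suffices. In both cases, Lemma 2 gives the result. ∎

## Appendix C. Proofs of Section 6

### C.1. An Estimator with a Nearly Fixed Distribution

**Lemma 5** *Let $\theta\in[-2,2]$ be unknown, let $w^{-2}\le e\le1$, and let $\bar b\le e$. Suppose that each sample equals $\theta+b+\xi$, where $b$ is determined by the past, $|b|\le\bar b$, and $\xi$ is conditionally centered with $|\xi|\le2/w$. There is an estimator using $\widetilde{\mathcal O}(1+(we)^{-2})$ samples whose law is within total variation distance*
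$$\widetilde{\mathcal O}\Big(\frac{\bar b}{e}\Big(1+\frac1{we}\Big)\Big)+w^{-5}$$
*of a law on $[\theta-e,\theta+e]$ that depends only on $\theta$, $e$ and $w$.*

**Proof** Start with $\hat\theta=0$ and $D=2$. While $D>e$, put $R=2D+2/w$ and draw $n=\lceil C(R/D)^2\log w\rceil$ samples. Replace each sample $Z$ by a random sign whose mean is $(Z-\hat\theta)/R$, clipped to $[-1,1]$. Add $R$ times the average sign to $\hat\theta$, and halve $D$.

Define an ideal process by using $\theta$ in place of each $Z$. By Hoeffding's inequality, it keeps $|\hat\theta-\theta|\le D$ throughout with probability at least $1-w^{-5}$. The required law is that of its output, replaced by $\theta$ when this event fails.

While the two processes agree and $|\hat\theta-\theta|\le D$, no clipping occurs. The conditional means of their next signs then differ by at most $\bar b/R$. A sign's law is determined by its mean, so the signs can be coupled to disagree with probability at most $\bar b/R$. Each of the $\mathcal O(\log w)$ stages contributes at most
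$$n\bar b/R\le C(\bar b/e)\big(1+1/(we)\big)\log w.\qquad∎$$

### C.2. Proof of Theorem 5

We construct an $(m,\alpha_0)$-step with
$$m=\lceil w^{1/4-\delta}\rceil,\qquad\alpha_0=w^{-(1+\delta)/2}\log w.$$
Lemma 2 then gives regret $\mathcal O(Tw^{-1-\delta}\log^2w)$. Using a slightly larger $\delta$ removes the logarithm. The hypothesis on $\delta$ reads
$$p/8+3\delta<1/4.\tag{10}$$

Given $(a,k)$, write $F=F_\tau$, $\beta=2^kw^{-(1+\delta)/2}$ and $\Delta=4^km/w$. Then $\Delta/\beta^2=\Theta(w^{1/4})$. If $\beta\ge1$, we may return $a$ as a candidate, so assume $\beta<1$.

**A surrogate function.** Let $\varphi$ be the tensor product of centered cubic B-splines, and put
$$I_rF(x)=\sum_{v\in r\mathbb Z^d}F(v)\,\varphi((x-v)/r).$$
The function $\varphi$ is $C^2$ with compact support, and $I_r$ reproduces affine functions. The refinement rule for $\varphi$, with one-dimensional weights $(1,4,6,4,1)/8$, gives
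$$I_rF(x)-I_{2r}F(x)=\sum_{v\in r\mathbb Z^d}\theta_{r,v}\,\varphi((x-v)/r).$$
Here each $\theta_{r,v}$ is a known convex combination of $\mathcal O(1)$ differences $F(v)-F(u)$ with $\|u-v\|\le Cr$.

Choose $r^*=2^i\beta\in[1/\beta,2/\beta)$. For any numbers with $|\hat\theta_{r,v}-\theta_{r,v}|\le\beta r$, put
$$\widetilde F(x)=\sum_{r\in\{\beta,2\beta,\dots,r^*/2\}}\ \sum_{v\in r\mathbb Z^d}\hat\theta_{r,v}\,\varphi((x-v)/r).$$
This function is the sum of three parts.

- The first is $I_\beta F$. Subtracting a tangent plane of $F$ shows that its gradient is within $C\beta$ of $\nabla F$ and that its Hessian is bounded by $C$.
- The second is $-I_{r^*}F$. Since $|F|\le1$, its gradient is at most $C\beta$ and its Hessian at most $C$.
- The third comes from the coefficient errors. Scale $r$ contributes at most $C\beta$ to the gradient and $C\beta/r$ to the Hessian.

Hence $\mathrm{Lip}(\nabla\widetilde F)\le C$, and $\|\nabla\widetilde F-\nabla F\|\le\kappa:=C\beta\log w$ everywhere. Define
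$$H(x)=\widetilde F(x)+\kappa\sqrt{\kappa^2+\|x-a\|^2}.$$
Its gradient is $L$-Lipschitz for a known constant $L$. Since $\kappa^2\le\Delta$ for large $w$,
$$\|\nabla H-\nabla F\|\le2\kappa,\qquad F(y)-F(a)\le H(y)-H(a)+\Delta\quad\text{for all }y.\tag{11}$$

**Bounding the optimality gap.** Let
$$H_-=H(a)-10\Delta,\qquad X=\{y:H(y)-\|\nabla H(y)\|^2/(2L)\ge H_-\}.$$
If $y\notin X$, then $y'=y-\nabla H(y)/L$ has $H(y')<H_-$. By (11), $F(y')\le F(a)-9\Delta$.

Suppose $a\in X$. For each $y\in X$, the quadratic
$$Q_y(x)=H(y)+\langle\nabla H(y),x-y\rangle+\tfrac L2\|x-y\|^2$$
dominates $\max\{H,H_-\}$. Let $\Gamma$ be the convex envelope of $\inf_{y\in X}Q_y+\frac L2\|\cdot\|^2$, and put $\widehat H=\Gamma-\frac L2\|\cdot\|^2$. Since $\max\{H,H_-\}+\frac L2\|\cdot\|^2$ is convex,
$$\max\{H,H_-\}\le\widehat H\le Q_y\qquad(y\in X).$$
The conjugate of $\Gamma$ is a supremum of $1/(2L)$-strongly convex functions. So $\Gamma$ is convex with $2L$-Lipschitz gradient, and $\nabla\widehat H$ is $L$-Lipschitz. The last display shows that $\widehat H$ agrees with $H$ in value and gradient on $X$, and has gap at most $10\Delta$ at $a$.

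**One trial.** Run the offline algorithm from $a$, rescaled to smoothness $L$, gap $10\Delta$ and accuracy $\beta$. The normalized accuracy is $\beta/\sqrt{10L\Delta}=\Theta(w^{-1/8})$. Answer its queries using $H$, and treat $a$ and its output as queries too. At the first query $y\notin X$, stop and output $y'$. If it exceeds $N=\lceil Cw^{p/8}\rceil$ queries, stop and output $a$.

Suppose first that the coefficients are fixed in advance. Until it is stopped, the run is a run on $\widehat H$. By Markov's inequality and (11), with probability at least $1/2$ its output $y$ satisfies
$$F(y)\le F(a)-9\Delta\qquad\text{or}\qquad\|\nabla F(y)\|\le3\kappa.\tag{12}$$

In the actual trial, estimate each coefficient when it is first needed, and store the result. Use Lemma 5 with $e=\beta r\ge w^{-1-\delta}$, taking as a sample the corresponding convex combination of comparisons. By Lemma 1, we may take $\bar b=Cmr/w\le e$.

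Each query involves $\mathcal O(\log w)$ coefficients. A trial therefore takes $\widetilde{\mathcal O}(w^{p/8+2\delta})$ rounds. By (10), the total variation errors sum to
$$\widetilde{\mathcal O}\Big(N\,\frac{m}{w\beta}\,w^{\delta}+Nw^{-5}\Big)=\widetilde{\mathcal O}\big(w^{p/8+\delta/2-1/4}\big)=o(1).$$
Up to this error, each coefficient is drawn independently from its fixed law on first use. This is equivalent to drawing all coefficients in advance, independently of the offline algorithm's coins. Hence (12) holds with conditional probability at least $1/3$.

**Verification.** Run $\lceil C\log w\rceil$ fresh trials. Except with probability $w^{-3}$, some output satisfies (12).

Query each output and $a$. If an observed decrease is at least $5\Delta$, return that output as a descent. Each observed value is within $2m/w\le2\Delta$ of the value of $F$. So a returned descent always lowers $F$ by at least $\Delta$, and a true decrease of $9\Delta$ is always detected.

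If no descent is found, estimate the gradient at each output by $d$ forward differences of length $\beta$, averaging $\widetilde{\mathcal O}(w^{2\delta})$ comparisons for each. By smoothness, Lemma 1 and Hoeffding's inequality, all estimates have error at most $C\beta$, except with probability $w^{-3}$. Return as a candidate the output $y$ with the smallest estimated norm. Since $\|\nabla F\|\le1$,
$$\mathbb E\big[\|\nabla F(y)\|^4\mathbf 1_{\rm candidate}\big]\le C\kappa^4+2w^{-3}\le C(2^k\alpha_0)^4.$$
The whole procedure takes $\widetilde{\mathcal O}(w^{p/8+2\delta})\le m$ rounds by (10). It is therefore an $(m,\alpha_0)$-step. ∎
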